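\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\title{\bf Arena Model: How Much Can Ratings Help?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The arena model of Zhang and Sun predicts competitions without rating the players. This paper bounds what ratings could add. The population is infinite and the stronger player always wins. A rating system may store any state for each player, choose opponents by their states, and update a state from the two current states and the result. We prove that every such system needs at least $3.419\log_2(1/\delta)-O(1)$ rounds to bring the typical rank error, or the prediction error, down to $\delta$. An arena without ratings reaches typical rank error $\delta$ in $3.589\log_2(1/\delta)+O(1)$ rounds. Ratings do increase the rate of learning, but by less than five percent. The proof rests on a sharp inequality: one round multiplies the mean Fisher information of the posterior by at most $3/2$, whatever the matchmaking. The restriction on updates is needed. If players are also told the next result of a previous opponent, a simple arena learns at a higher rate than every rating system.

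\medskip
\noindent{\bf AMS 2020 subject classification:} 62J15, 62F07, 62B10, 26D15.\\
\noindent{\bf Keywords:} paired comparisons, arena model, rating systems, matchmaking, Fisher information, lower bounds.

\section{Introduction}

Paired comparisons have been described by latent strengths since Thurstone \cite{Thu} and Bradley and Terry \cite{BT}. In practice these strengths are tracked by rating systems such as Elo \cite{Elo}, Glicko \cite{Gli} and TrueSkill \cite{TS}, and the ratings are used in turn to choose opponents. Zhang and Sun \cite{ZS} proposed an alternative. In their $m$-$n$ \emph{arena}, a member of an infinite population meets random opponents who have his own numbers of wins and losses, until he has won $m$ games or lost $n$. They showed that his record alone gives Bayesian predictions, and that without fluctuations these do not depend on the distribution of strengths.

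Prediction without ratings is thus possible, but its cost is not addressed in \cite{ZS}. There are reasons to expect a large one. An arena ignores the histories of a player's opponents. It also never matches a poorly known player with a well known one, as binary search would. We therefore ask:
\begin{enumerate}[(Q-1)]
\item How fast can an arena without ratings learn the ranks of its players?
\item How much faster can a rating system be, with the best matchmaking?
\item What further information is enough to beat all rating systems?
\item What changes when $q$ players meet in each game?
\end{enumerate}

We work with an infinite population throughout, and in this introduction there are no fluctuations. The \emph{rate} of a scheme is the information about a player's strength that it gains per round, in nats. The \emph{typical rank error} is the geometric mean of the posterior standard deviation of his quantile. Table~\ref{tab} answers the first three questions.

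\begin{table}[htb]
\centering
\caption{Speed of learning in an infinite population without fluctuations}\label{tab}
\smallskip
\begin{tabular}{llc}
\toprule
Scheme & Rate & Rounds per halving\\
 & & of typical rank error\\
\midrule
Best arena without ratings & $\ln2-\frac12=0.1931\ldots$ & $3.588\ldots$\\[2pt]
Any rating system and matchmaking & $\leqslant\frac12\ln\frac32=0.2027\ldots$ & $\geqslant3.419$\\[2pt]
An arena using opponents' later results & $\geqslant0.2074$ & $\leqslant3.341$\\
\bottomrule
\end{tabular}
\end{table}

The middle line is the main result (Theorem~\ref{t main}). It covers every rule that updates a player's state from his own state, his opponent's current state and the result, with no limit on memory or computation. It follows from the sharp inequality
\[
\int\frac{f\,g^2}{G(1-G)}\leqslant\frac12J(f)^{1/4}J(g)^{3/4}
\]
for densities $f,g$ of finite Fisher information $J$, where $G$ is the distribution function of $g$. We also show that some rating system has rate strictly above $\ln2-\frac12$. The exact optimal rate remains open. For games among $q$ players, in which each learns the others' states and whom he has beaten, we find the optimal rate to be $\frac12\ln q+O(1)$.

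The closest earlier work concerns fixed comparison schemes. The arena in the first line of the table is the butterfly tournament of Leighton and Plaxton \cite{LP}, who proved that it ranks most players with exponentially small relative error. Its recursion is also that of polar codes on the erasure channel \cite{Ari}. In that setting the constant $\ln2-\frac12$ appears, in bits, in the work of Hassani, Alishahi and Urbanke \cite{HAU}, and the related scaling exponent lies between $3.579$ and $3.639$ \cite{HAU,MHU}. These results analyze one pairing rule. Boppana \cite{Bop} proved a lower bound with exponent $3.27$ for amplification by read-once formulas, and Kahale et al.\ \cite{KLM} proved that sorting networks on $N$ inputs have depth at least about $3.27\log_2N$. We borrow from Boppana the strategy of bounding the growth of a measure of steepness one comparison at a time. Those two bounds do not cover rating systems, and ours does not cover finite sorting networks. For arbitrary ratings and matchmaking, the only earlier bound we know is that two players share one bit per game, which gives $2$ in place of $3.419$.

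Section 2 defines the model and Section 3 treats arenas without ratings. Section 4 proves the main bound, which also holds with normal strengths and normal fluctuations. Section 5 gives the two constructions and the extension to $q$ players. An integral inequality is proved in Appendix A.

\section{What are arenas with ratings}

\subsection{Assumptions}

In an infinite population, two players who meet have no history in common. An arena is then described by the joint law of the strength $X$ and the state $S_t$ of one player after $t$ rounds. The following rules define this law recursively.

(B1) The strength $X$ has density $p$ and does not change. A player of strength $x$ beats one of strength $y$ if $x+\rho\epsilon/\sqrt2>y+\rho\epsilon'/\sqrt2$, where $\epsilon,\epsilon'$ are fresh independent standard normal variables. As in \cite{ZS}, $\rho\geqslant0$ is the coefficient of fluctuations.

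(B2) The state $S_t$ takes values in a standard Borel space, and $S_0$ is independent of $X$. We write $\nu_t$ for the law of $S_t$, and $f_s$ for the conditional law of $X$ given $S_t=s$, or for its density.

(B3) For round $t+1$ the organizer chooses a symmetric probability measure $\pi_t$ on pairs of states, with both marginals $\nu_t$. The states $(S_t,S_t')$ of a player and his opponent have law $\pi_t$. Given these states, their strengths are independent with laws $f_{S_t}$ and $f_{S_t'}$.

(B4) Let $W_{t+1}$ be the indicator that the player wins. Then $S_{t+1}$ is a measurable function of $S_t$, $S_t'$, $W_{t+1}$ and an independent random number. The function may depend on $t$.

\begin{defn}
A choice of states, pairings and updates satisfying (B1)--(B4) is called an arena with ratings, or a rating system.
\end{defn}

A state may be an Elo rating, an exact posterior, or a list of all past opponents with their complete histories up to the time of the game. Players who sit out a round can be paired with each other and made to ignore the result. What (B4) excludes is revising a state because of a former opponent's later games.

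\subsection{Measures of accuracy}

Let $U=\int_{-\infty}^Xp$ be the player's \emph{rank}, which is uniform on $(0,1)$. The \emph{information} and the \emph{typical rank error} are
\[
I_t=I(X;S_t),\qquad d_t=\exp\E\ln\sqrt{\Var(U\mid S_t)},
\]
where $I(\cdot\,;\cdot)$ is mutual information. The \emph{rate} is $\liminf I_t/t$. The \emph{prediction error} $e_t$ is the least probability of error in deciding, from their states, which of two independently chosen players is stronger.

Since $S_t'$ and $X$ are independent given $S_t$, we have $I_{t+1}\leqslant I_t+\ln2$. In particular almost all $f_s$ are absolutely continuous, and there are no ties.

When $\rho=0$, replacing strengths by ranks changes no result. The joint law of $(U,S_t)$, and hence $I_t$, $d_t$ and $e_t$, then does not depend on $p$. This is the \emph{invariance} behind \cite[Theorem 3.3]{ZS}.

We write $h$ for differential entropy and $b(u)=-u\ln u-(1-u)\ln(1-u)$ for binary entropy.

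\begin{lemma}\label{l typical}
We have $d_t\geqslant(2\pi e)^{-1/2}e^{-I_t}$. If the conditional densities of $U$ given $S_t$ are log-concave, then also $d_t\leqslant e^{-I_t}$.
\end{lemma}

\begin{proof}
As $U$ is uniform, $-I_t$ is the mean entropy of these conditional densities. A density $f$ with variance $\sigma^2$ has $h(f)\leqslant\ln(\sigma\sqrt{2\pi e})$. If $f$ is log-concave, then $\sup f\leqslant1/\sigma$ \cite[Lemma 5.5]{LV}, so $h(f)\geqslant\ln\sigma$. Take expectations.
\end{proof}

\begin{lemma}\label{l predict}
Let $K_x$ be the law of $S_t$ given $X=x$. Let $\Lambda$ be a continuous nondecreasing function on an interval $A$, with total increase at most $L>0$. Suppose that $\TV(K_x,K_y)\leqslant|\Lambda(x)-\Lambda(y)|$ for all $x,y\in A$ outside a null set. Then
\[
e_t\geqslant\frac{\PP(X\in A)^2}{4\lceil4L\rceil}.
\]
\end{lemma}

\begin{proof}
Cut $A$ into $N=\lceil4L\rceil$ intervals $A_i$, on each of which $\Lambda$ increases by at most $1/4$. For $x\neq y$ in the same $A_i$, the laws $K_x\otimes K_y$ and $K_y\otimes K_x$ are within $1/2$ in total variation, while the correct decisions are opposite. The error probabilities of any rule at $(x,y)$ and $(y,x)$ therefore sum to at least $1/2$. Hence
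\[
e_t\geqslant\frac14\sum_i\PP(X\in A_i)^2\geqslant\frac{\PP(X\in A)^2}{4N}.\qedhere
\]
\end{proof}

\section{Arena model without ratings}

In this section $\rho=0$. The next definition keeps the matching rule of \cite{ZS} and allows any system of pools.

\begin{defn}
An arena is without ratings if, in each round, the state $S_t$ determines one of countably many pools, the opponent is a random member of the same pool, and the update does not use $S_t'$. In the butterfly arena, both the state and the pool are the whole record $(W_1,\dots,W_t)$.
\end{defn}

The $m$-$n$ arena is an example. Its state is the whole record, and its pool is the pair $(i,j)$ of wins and losses in the current run. It learns slowly.

\begin{prop}
After $R$ runs of an $m$-$n$ arena without fluctuations, which take $t=R(m+n-1)$ rounds, we have $e_t\geqslant1/(16Rmn)\geqslant1/(16t^2)$.
\end{prop}

\begin{proof}
Let $F_{i,j}$ be the distribution function of strength in pool $(i,j)$. A player of strength $x$ wins there with probability $F_{i,j}(x)$. Couple the records of strengths $x$ and $y$ by common uniform variables until they first differ. Each pool is visited at most once per run, so Lemma~\ref{l predict} applies with $A=\mathbb R$, $\Lambda=R\sum_{i<m,\,j<n}F_{i,j}$ and $L=Rmn$.
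\end{proof}

Keeping different records apart makes the decay exponential. Put $r_2=\ln2-\frac12$.

\begin{thm}\label{t plain}
Every arena without ratings or fluctuations has $I_t\leqslant r_2t$. The butterfly arena has $I_t=r_2t$ and $d_t\leqslant e^{-r_2t}$.
\end{thm}

\begin{proof}
Let $C$ be the player's pool and $F_C$ the distribution function of strength in it. Then $\PP(W_{t+1}=1\mid X,S_t)=F_C(X)$, and $F_C(X)$ is uniform. Thus
\[
I_{t+1}-I_t\leqslant I(X;W_{t+1}\mid S_t)=\E\,b\bigl(\PP(W_{t+1}=1\mid S_t)\bigr)-\int_0^1b(u)\dif u\leqslant\ln2-\frac12.
\]
In the butterfly arena nothing is forgotten and $\PP(W_{t+1}=1\mid S_t)=1/2$, so both inequalities are equalities.

A pool whose ranks have density $f$ and distribution function $F$ splits into pools with densities $2fF$ and $2f(1-F)$. If $f$ is log-concave, so are $F$, $1-F$ and these two products. Lemma~\ref{l typical} now bounds $d_t$.
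\end{proof}

Invariance also allows any finite procedure to be repeated with no loss. We use this in Section 5.

\begin{lemma}\label{l block}
Let $\rho=0$. Suppose that a procedure of $k$ rounds starts from a single state, uses strengths only through results of games, ends in finitely many states, and has $I_k=a$. Repeat it in blocks, remembering the final state of each block and running the next block separately in each class of players who agree in all these states. Then $I_{jk}=ja$ for all $j$, and the rate is at least $a/k$.
\end{lemma}

\begin{proof}
A class of positive probability has a density of strengths. By invariance, the next block gives information $a$ conditionally on that class. Apply the chain rule.
\end{proof}

\section{Arena model with ratings}

The argument for Theorem~\ref{t plain} fails once different pools may meet. A game against an accurately known opponent can give one player almost $\ln2$, whereas a game inside a pool gives the two players only $2r_2<0.387$ in total. We need a quantity that also accounts for the cost of producing accurately known opponents. Fisher information does this.

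\subsection{The effect of one game}

For a probability law on $\mathbb R$, put $J(f)=\int f'^2/f$ if it has an absolutely continuous density $f$, and $J=\infty$ otherwise. We read $0/0$ as $0$. Two standard facts are needed. First, $J$ of a mixture is at most the mean of $J$, because $J(f)=\sup_{\varphi\in C_c^1}\int(2\varphi'-\varphi^2)f$ is a supremum of linear functionals \cite[Chapter 4]{Hub}. In particular, convolution does not increase $J$. Second, Stam's inequality \cite{Sta} states that
\begin{equation}\label{e stam}
h(f)\geqslant\frac12\ln\frac{2\pi e}{J(f)}.
\end{equation}
For densities $f,g$ with distribution functions $F,G$, define
\[
\Gamma(f,g)=\int_{\mathbb R}\frac{f\,g^2}{G(1-G)}.
\]

\begin{lemma}\label{l add}
Let $X$ and $Y$ be independent, with densities $f$ and $g$ of finite Fisher information. Let $f_W$ be the conditional density of $X$ given $W=\mathbf 1\{X>Y\}$. Then
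\[
\E J(f_W)=J(f)+\Gamma(f,g).
\]
\end{lemma}

\begin{proof}
The two conditional densities, multiplied by their probabilities, are $fG$ and $f(1-G)$. Since $\int f'^2/f$ is homogeneous of degree one, $\E J(f_W)$ is the integral of
\[
\frac{(f'G+fg)^2}{fG}+\frac{\bigl(f'(1-G)-fg\bigr)^2}{f(1-G)}=\frac{f'^2}{f}+\frac{fg^2}{G(1-G)}.
\]
This identity holds almost everywhere, because $g=0$ where $G\in\{0,1\}$, and $f'=0$ almost everywhere on $\{f=0\}$.
\end{proof}

The next lemma is a consequence of an inequality of Bliss \cite{Bli}.

\begin{lemma}\label{l bliss}
If $J(f)<\infty$ and $1\leqslant k\leqslant4$, then
\[
\int_{\mathbb R}\frac{f^{k+1}}{\bigl(F(1-F)\bigr)^{k-1}}\leqslant\frac16\bigl(3J(f)\bigr)^{k/2}.
\]
\end{lemma}

\begin{proof}
The proof is given in Appendix A.
\end{proof}

The case $k=2$ reads $\Gamma(f,f)\leqslant J(f)/2$, and is a form of a classical inequality of Hardy type \cite{HLP}. It handles opponents with the same posterior. The cases $k=1$ and $k=3$ together handle arbitrary opponents with the same constant.

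\begin{thm}\label{t game}
For all densities $f,g$ of finite Fisher information,
\begin{equation}\label{e game}
\Gamma(f,g)\leqslant\frac12J(f)^{1/4}J(g)^{3/4}.
\end{equation}
Equality holds when $f=g$ is the logistic density.
\end{thm}

\begin{proof}
The Cauchy--Schwarz inequality and Lemma~\ref{l bliss} give
\[
\Gamma(f,g)^2\leqslant\int f^2\cdot\int\frac{g^4}{\bigl(G(1-G)\bigr)^2}
\leqslant\frac{\bigl(3J(f)\bigr)^{1/2}}6\cdot\frac{\bigl(3J(g)\bigr)^{3/2}}6=\frac14J(f)^{1/2}J(g)^{3/2}.
\]
The logistic density satisfies $f=F(1-F)$ and $f'/f=1-2F$. So $J(f)=\int_0^1(1-2u)^2\dif u=1/3$ and $\Gamma(f,f)=\int_0^1u(1-u)\dif u=1/6$.
\end{proof}

\subsection{A bound for all rating systems}

Let $J_t=\E J(f_{S_t})$, so that $J_0=J(p)$.

\begin{thm}\label{t fisher}
Suppose $J(p)<\infty$ and $\rho\geqslant0$. Every arena with ratings satisfies
\[
J_{t+1}\leqslant\frac32J_t\qquad(t\geqslant0).
\]
Equality holds in the first round of the butterfly arena when $\rho=0$ and $p$ is logistic.
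\end{thm}

\begin{proof}
By induction we may assume $J_t<\infty$. Condition on $(S_t,S_t')=(s,s')$. The player's strength has density $f_s$. He wins when it exceeds an independent variable with density $g=f_{s'}*N(0,\rho^2)$, and $J(g)\leqslant J(f_{s'})$. By Lemma~\ref{l add} and Theorem~\ref{t game}, the mean Fisher information of his posterior after the result is at most
\[
J(f_s)+\frac12J(f_s)^{1/4}J(f_{s'})^{3/4}.
\]
By (B4), the posterior given $S_{t+1}$ is a mixture of posteriors given $(S_t,S_t',W_{t+1})$. Convexity and H\"older's inequality therefore yield
\[
J_{t+1}\leqslant J_t+\frac12\bigl(\E J(f_{S_t})\bigr)^{1/4}\bigl(\E J(f_{S_t'})\bigr)^{3/4}=\frac32J_t,
\]
since both marginals of $\pi_t$ are $\nu_t$. The equality case comes from Theorem~\ref{t game}.
\end{proof}

We now obtain the main result in both settings of \cite{ZS}.

\begin{thm}\label{t main}
Suppose either that $\rho=0$ and $p$ is any density, or that $\rho\geqslant0$ and $p$ is standard normal. Then every arena with ratings satisfies, for all $t\geqslant0$,
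\[
I_t\leqslant\frac t2\ln\frac32,\qquad
d_t\geqslant\frac1{\sqrt{2\pi e}}\Bigl(\frac23\Bigr)^{t/2},\qquad
e_t\geqslant\frac1{160}\Bigl(\frac23\Bigr)^{t/2}.
\]
In particular, each of $d_t\leqslant\delta$ and $e_t\leqslant\delta$ requires $t\geqslant3.419\log_2(1/\delta)-O(1)$.
\end{thm}

\begin{proof}
By invariance we may take $p$ standard normal in both cases. Then $J_0=1$, and Theorem~\ref{t fisher} gives $J_t\leqslant a^2$ with $a=(3/2)^{t/2}$. By (\ref{e stam}) and Jensen's inequality,
\[
I_t=\frac12\ln(2\pi e)-\E h(f_{S_t})\leqslant\frac12\E\ln J(f_{S_t})\leqslant\ln a.
\]
Lemma~\ref{l typical} then gives the bound on $d_t$.

For $e_t$, note that $K_x$ has density $s\mapsto f_s(x)/p(x)$ with respect to $\nu_t$, for almost every $x$. So Lemma~\ref{l predict} applies on $A=[-1,1]$ with
\[
\Lambda(x)=\frac12\int_{-1}^x\int\Bigl|\Bigl(\frac{f_s}p\Bigr)'(z)\Bigr|\,\nu_t(\mathrm ds)\dif z.
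\]
Here $(f_s/p)'(z)=\bigl(f_s'(z)+zf_s(z)\bigr)/p(z)$ and $\int|f_s'|\leqslant\sqrt{J(f_s)}$. Hence
\[
\Lambda(1)\leqslant\frac{\sqrt{J_t}+1}{2p(1)}\leqslant\frac a{p(1)}\leqslant4.14a.
\]
With $L=4.14a$ we have $\lceil4L\rceil\leqslant17.6a$. Since $\PP(X\in A)>0.68$, it follows that $e_t\geqslant0.68^2/(70.4a)>1/(160a)$. Finally, $2/\log_2(3/2)>3.419$.
\end{proof}

\section{Examples and extensions}

In this section $\rho=0$, and by invariance we take the strengths to be uniform on $(0,1)$.

\subsection{Matching unequal records}

Let $r^*$ be the supremum of the rates of arenas with ratings. One might suspect that the butterfly arena attains it. The next theorem shows that it does not.

\begin{thm}\label{t strict}
Without fluctuations, $r_2<r^*\leqslant\frac12\ln\frac32<1.05\,r_2$.
\end{thm}

\begin{proof}
By Theorem~\ref{t main}, only the first inequality needs proof. Run the butterfly arena for $k$ rounds, so that every record has probability $2^{-k}$. Let $A$ be the record of one loss followed by $k-1$ wins. Let $B$ be the record of $k-a$ wins followed by $a$ losses, where $a\geqslant10$ is chosen below. A win maps a distribution function $F$ to $F^2$, and a loss maps it to $1-(1-F)^2$. Thus
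\[
F_A(u)=\bigl(1-(1-u)^2\bigr)^{2^{k-1}},\qquad F_B(u)=1-\bigl(1-u^{2^{k-a}}\bigr)^{2^a}.
\]
In round $k+1$, match $A$ against $B$ and every other record against itself. Let $i_A$ be the information that a player with record $A$ gains in this round. Then
\begin{equation}\label{e gain}
I_{k+1}\geqslant(k+1)r_2+2^{-k}(i_A-2r_2).
\end{equation}

Put $Z=-2^{(k-1)/2}\ln U$, and write $Z_A,Z_B$ for this variable in the two classes. As $k\to\infty$, we have $\PP(Z_A>z)\to e^{-z^2}$ for $z>0$. Also $Z_B=2^{a-(k+1)/2}M_a$, where $M_a$ is distributed as the maximum of $2^a$ independent standard exponential variables. Hence $M_a/(a\ln2)\to1$ in probability as $a\to\infty$.

Let $z_{k,a}=2^{a-(k+1)/2}a\ln2$, and choose the least $a\geqslant10$ with $z_{k,a}\geqslant1/2$. Then $a\to\infty$ as $k\to\infty$, and $a\leqslant k$ for large $k$. Consecutive values of $z_{k,a}$ have ratio at most $2.2$, so $z_{k,a}\leqslant1.1$ for large $k$. Along a subsequence, $Z_B$ therefore converges in probability to a constant $z_*\in[0.5,1.1]$.

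The player with record $A$ wins when $Z_A<Z_B$. The probability of this tends to $1-e^{-z_*^2}\in[0.22,0.71]$. Its conditional probability given $Z_A=z$ tends to $\mathbf 1\{z<z_*\}$, uniformly outside any neighbourhood of $z_*$. The limit law of $Z_A$ has no atoms, so the conditional entropy of the result given $Z_A$ tends to $0$. Consequently
\[
i_A\to b\bigl(1-e^{-z_*^2}\bigr)\geqslant b(0.22)>0.52>2r_2.
\]
By (\ref{e gain}), $I_{k+1}>(k+1)r_2$ for some $k$. Repeating this block as in Lemma~\ref{l block} gives an arena with ratings whose rate exceeds $r_2$.
\end{proof}

\subsection{Using an opponent's next result}

Tie-breaking rules in Swiss tournaments, such as the Buchholz score, use games that a player's opponents play after meeting him. Assumption (B4) forbids this. One bit of this kind in every second round is enough to break the bound of Theorem~\ref{t main}.

Consider a block of two butterfly rounds, with results $W_1,W_2$. At its end, tell each player also the result $V$ that his first opponent obtained in the second round. As always in the infinite population, these two players have independent second opponents. The final state is $(W_1,W_2,V)$. Repeat the block as in Lemma~\ref{l block}, and call the resulting scheme the \emph{Buchholz arena}.

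\begin{thm}\label{t buch}
Without fluctuations, the Buchholz arena has $I_t\geqslant rt$ and $d_t\leqslant e^{-rt}$ for all even $t$, where
\[
r=r_2+\frac{29}{2025}=0.20746\ldots>\frac12\ln\frac32.
\]
\end{thm}

\begin{proof}
In one block, $(W_1,W_2)$ gives information $2r_2$ by Theorem~\ref{t plain}. We bound the additional information in $V$. By the symmetry $u\mapsto1-u$, it is the same for first-round winners and losers, so condition on $W_1=1$.

The player's rank $U$ now has density $2u$. Given $U=u$, the rank of his first opponent is uniform on $(0,u)$. A player of rank $v$ beats a first-round loser with probability $2v-v^2$. Therefore
\[
\PP(V=1\mid U=u)=\frac1u\int_0^u(2v-v^2)\dif v=u-\frac{u^2}3=:\theta(u).
\]
Moreover $\PP(W_2=1\mid U=u)=u^2$, and $V$ and $W_2$ are independent given $U$. Integration gives $\PP(W_2=1)=1/2$ and
\[
\E\theta(U)=\frac12,\qquad\E\theta(U)^2=\frac{73}{270},\qquad\E[\theta(U)\mid W_2=1]=\int_0^14u^3\theta(u)\dif u=\frac12+\frac7{90}.
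\]
The information $I(U;V\mid W_2)$ is the mean relative entropy between the Bernoulli laws with parameters $\theta(U)$ and $\E[\theta(U)\mid W_2]$. By Pinsker's inequality,
\[
I(U;V\mid W_2)\geqslant2\,\E\Var\bigl(\theta(U)\mid W_2\bigr)=2\Bigl(\frac{73}{270}-\frac14-\frac{49}{8100}\Bigr)=\frac{58}{2025}.
\]
So a block gives information at least $2r$, and Lemma~\ref{l block} gives the bound on $I_t$.

Suppose a class enters a block with a log-concave density $f$. A first-round winner leaves it with a posterior proportional to
\[
f(u)\,\alpha(u)\int_0^uf(v)\beta(v)\dif v,
\]
where $\alpha$ and $\beta$ are distribution or survival functions of the log-concave densities $2fF$ and $2f(1-F)$. For a loser the integral is over $(u,1)$. Products and such integrals preserve log-concavity. All posteriors are therefore log-concave, and Lemma~\ref{l typical} gives the bound on $d_t$.
\end{proof}

\subsection{Games among three or more players}

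Zhang and Sun \cite{ZS} also propose arenas in which the best few of $q$ players win. To include these, let $\pi_t$ in (B3) be an exchangeable law on $q$-tuples of states with marginals $\nu_t$, the strengths again being conditionally independent. In (B4), let the update use the $q$ states and the set of opponents whom the player has beaten. This set determines his place, and so whether he is among the winners. The update may not otherwise use the order of his opponents among themselves.

\begin{thm}
Without fluctuations, every such arena has $I_t\leqslant\frac t2\ln\frac{q+1}2$. The arena that records places, and groups players with identical sequences of places, has $I_t=r_qt$, where
\[
r_q\geqslant\frac12\ln\frac{q+1}2-\frac12\ln\frac\pi e-o(1)\qquad(q\to\infty).
\]
\end{thm}

\begin{proof}
For the upper bound take $p$ standard normal. Condition on the $q$ states, and let $f,g_1,\dots,g_{q-1}$ be the corresponding densities. Reveal the player's $q-1$ comparisons one at a time. Before the $j$-th is revealed, the $j$-th opponent is still independent of him, with density $g_j$. Since $\Gamma$ is linear in its first argument, Lemma~\ref{l add} shows that the mean Fisher information increases in total by $\sum_j\Gamma(f,g_j)$. As in Theorem~\ref{t fisher}, this gives
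\[
J_{t+1}\leqslant J_t+\frac{q-1}2J_t=\frac{q+1}2J_t.
\]
The bound on $I_t$ follows from (\ref{e stam}) as before.

In the second arena, $I_t=r_qt$ with $r_q=I_1$, by Lemma~\ref{l block}. A player finishes $k$-th from the bottom with probability $1/q$. His rank then has the law $\mathrm{Beta}(k,q+1-k)$, with variance $k(q+1-k)/\bigl((q+1)^2(q+2)\bigr)$. Bounding each entropy by that of a normal law with the same variance, we get
\[
r_q\geqslant\frac12\ln\frac{q+2}{2\pi e}+\ln(q+1)-\frac1q\ln q!.
\]
By Stirling's formula, $\ln(q+1)-\frac1q\ln q!\to1$, which proves the claim.
\end{proof}

Since $\frac12\ln(\pi/e)<0.073$, the relative advantage of ratings tends to zero as $q$ grows.

\section{Conclusions}

In an infinite population without fluctuations, the idea of competing without ratings loses little, provided that players are pooled by their whole records. No rating system satisfying (B1)--(B4) improves the rate of the butterfly arena by five percent. The later results of former opponents are worth more than that.

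Three problems remain. The first is the exact value of $r^*$: the factor $3/2$ is sharp for one round, but we do not claim that it can be sustained. The second is the optimal rate when all later results may be used. The third is a finite population that plays long enough for opponents to share their histories, so that the independence in (B3) fails.

\section*{\centering Appendix A: Proof of Lemma \ref{l bliss}}

We use the following case of Bliss's inequality \cite{Bli}; see also \cite{HLP}. If $y$ is locally absolutely continuous on $[0,\infty)$ and $y(0)=0$, then
\begin{equation}\tag{A.1}\label{e bliss}
\int_0^\infty\frac{y(z)^4}{z^3}\dif z\leqslant\frac32\Bigl(\int_0^\infty y'(z)^2\dif z\Bigr)^2.
\end{equation}
It is usually stated for $y'\geqslant0$, and the general case follows from $|y(z)|\leqslant\int_0^z|y'|$.

\begin{proof}
Write $J=J(f)$. Since $\int|f'|\leqslant\sqrt J$, the density $f$ tends to $0$ at $\pm\infty$. Let $Q$ be its quantile function, and put
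\[
\psi(u)=\int_0^u\frac{f'}f\bigl(Q(v)\bigr)\dif v,\qquad0\leqslant u\leqslant1.
\]
The map $Q$ sends the uniform law to $f$, and $Q(v)\leqslant x$ exactly when $v\leqslant F(x)$. Therefore
\[
\psi\bigl(F(x)\bigr)=f(x),\qquad\psi(0)=\psi(1)=0,\qquad\int_0^1\psi'^2=J.
\]
In particular $\psi\geqslant0$.

Set $z=u/(1-u)$ and $y(z)=\psi(u)/(1-u)$. For $0<c<1$,
\[
\int_0^{c/(1-c)}y'(z)^2\dif z=\int_0^c\Bigl(\psi'+\frac\psi{1-u}\Bigr)^2\dif u=\int_0^c\psi'^2\dif u+\frac{\psi(c)^2}{1-c}.
\]
By the Cauchy--Schwarz inequality, the last term is at most $\int_c^1\psi'^2$, which tends to $0$ as $c\to1$. So $\int_0^\infty y'^2=J$. With $w(u)=u(1-u)$, the same substitution turns (\ref{e bliss}) into
\[
\int_0^1\frac{\psi^4}{w^3}\dif u\leqslant\frac32J^2.
\]
Now $6w$ is a probability density on $(0,1)$. For $1\leqslant k\leqslant4$, the substitution $u=F(x)$ and Jensen's inequality give
\[
\int_{\mathbb R}\frac{f^{k+1}}{\bigl(F(1-F)\bigr)^{k-1}}
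=\frac16\int_0^1\Bigl(\frac\psi w\Bigr)^k6w\dif u
\leqslant\frac16\Bigl(6\int_0^1\frac{\psi^4}{w^3}\dif u\Bigr)^{k/4}
\leqslant\frac16(3J)^{k/2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ari}
\textsc{Ar{\i}kan, E.} (2009). Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. \textit{IEEE Transactions on Information Theory} \textbf{55} 3051--3073.

\bibitem{Bli}
\textsc{Bliss, G. A.} (1930). An integral inequality. \textit{Journal of the London Mathematical Society} \textbf{5} 40--46.

\bibitem{Bop}
\textsc{Boppana, R. B.} (1989). Amplification of probabilistic Boolean formulas. \textit{Advances in Computing Research} \textbf{5} 27--45.

\bibitem{BT}
\textsc{Bradley, R. A. and Terry, M. E.} (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \textit{Biometrika} \textbf{39} 324--345.

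\bibitem{Elo}
\textsc{Elo, A. E.} (1978). \textit{The Rating of Chessplayers, Past and Present}. Arco, New York.

\bibitem{Gli}
\textsc{Glickman, M. E.} (1999). Parameter estimation in large dynamic paired comparison experiments. \textit{Journal of the Royal Statistical Society Series C} \textbf{48} 377--394.

\bibitem{HLP}
\textsc{Hardy, G. H., Littlewood, J. E. and P\'olya, G.} (1952). \textit{Inequalities}, 2nd ed., Chapter VII. Cambridge University Press.

\bibitem{HAU}
\textsc{Hassani, S. H., Alishahi, K. and Urbanke, R.} (2014). Finite-length scaling for polar codes. \textit{IEEE Transactions on Information Theory} \textbf{60} 5875--5898.

\bibitem{TS}
\textsc{Herbrich, R., Minka, T. and Graepel, T.} (2007). TrueSkill: a Bayesian skill rating system. \textit{Advances in Neural Information Processing Systems} \textbf{19} 569--576.

\bibitem{Hub}
\textsc{Huber, P. J.} (1981). \textit{Robust Statistics}. Wiley, New York.

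\bibitem{KLM}
\textsc{Kahale, N., Leighton, T., Ma, Y., Plaxton, C. G., Suel, T. and Szemer\'edi, E.} (1995). Lower bounds for sorting networks. \textit{Proceedings of the 27th ACM Symposium on Theory of Computing} 437--446.

\bibitem{LP}
\textsc{Leighton, T. and Plaxton, C. G.} (1998). Hypercubic sorting networks. \textit{SIAM Journal on Computing} \textbf{27} 1--47.

\bibitem{LV}
\textsc{Lov\'asz, L. and Vempala, S.} (2007). The geometry of logconcave functions and sampling algorithms. \textit{Random Structures and Algorithms} \textbf{30} 307--358.

\bibitem{MHU}
\textsc{Mondelli, M., Hassani, S. H. and Urbanke, R.} (2016). Unified scaling of polar codes: error exponent, scaling exponent, moderate deviations, and error floors. \textit{IEEE Transactions on Information Theory} \textbf{62} 6698--6712.

\bibitem{Sta}
\textsc{Stam, A. J.} (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \textit{Information and Control} \textbf{2} 101--112.

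\bibitem{Thu}
\textsc{Thurstone, L. L.} (1927). A law of comparative judgment. \textit{Psychological Review} \textbf{34} 273--286.

\bibitem{ZS}
\textsc{Zhang, C. and Sun, P.} (2018). Arena model: inference about competitions. \textit{arXiv} \textbf{1811.11019}.

\end{thebibliography}
\end{document}
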